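# False Convergence of Synchronous Reinforcement Learning for Constrained-Input Systems under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-free actor-critic algorithm of Zhao and Guo for constrained-input systems comes with a theorem on uniform ultimate boundedness. We show that this conclusion cannot be strengthened to learning a stabilizing policy, even with exact networks and persistent excitation. We treat single-input plants, polynomial networks, and a class of symmetric quasi-periodic exploration signals that includes generic sums of three or more sinusoids. For every such signal, and networks at least as large as theirs, there is a second-order plant on which the algorithm, started from zero weights and a suitable state, stays bounded but never produces a stabilizing actor. Without leakage, its Bellman error nevertheless decays exponentially. There are also two plants that generate identical data, for which the learned policy is optimal on one and destabilizing on the other. Finally, we give a necessary and sufficient condition for fast exploration to be unable to sustain a false solution of the Hamilton-Jacobi-Bellman equation on any smooth plant of our class. For exploration inside the saturation, it holds up to a root-mean-square level of $\ln(1+\sqrt2)$ times the input bound, and this constant is sharp over waveforms.

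## 1 Introduction

Optimal control with bounded inputs is often formulated with the non-quadratic penalty of Lyshevski [1]. Adaptive dynamic programming then approximates the Hamilton-Jacobi-Bellman (HJB) equation with a critic and an actor neural network (NN). Synchronous methods [2], [3] tune both NNs continuously along one trajectory. An exploration signal removes the need to know the input dynamics [4], [5].

Zhao and Guo [6] combined these ideas for constrained-input systems. Their algorithm uses neither a model nor an initial admissible policy. Their theorem asserts that the state and the estimation errors are uniformly ultimately bounded (UUB) under persistent excitation (PE). One would expect more when the NNs are exact. A wrong HJB solution gives an unstable closed loop, so it seems that it should reveal itself during online learning.

Several related failures are known. You *et al.* [7] showed that residual minimization on states sampled from a fixed box can select a non-stabilizing HJB solution, and proposed positive definite critics as a remedy. Mehta and Meyn [8] gave a Q-learning example with two limits, both solving a projected Bellman equation. Townley [9] constructed an adaptive regulator whose limiting parameters are destabilizing, in a setting without PE. Stability arguments for actor-critic control were questioned in [10], and poor conditioning and excitation are discussed in [11]. To our knowledge, no earlier example combines a bounded closed-loop trajectory, PE, exact NNs and a vanishing Bellman error with a destabilizing limit.

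In this paper we construct such examples for single-input plants, polynomial NNs and every exploration signal satisfying Assumption 1 below. The exploration itself holds the unstable loop in place. A positive definite critic does not prevent this. We then characterize the exploration laws for which increasing the frequency removes the effect. The constructions use the converse HJB method [12] and the idea of vibrational stabilization [13]. The characterization combines the averaging of dither [14] with the gain margin of optimal regulators [15].

Section 2 defines the plants and false solutions. Section 3 recalls the algorithm and states three theorems, which are proved in Section 4. Section 5 derives sharp bounds for particular exploration laws.

## 2 Problem Formulation

Consider a single-input plant and its performance index,

$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty\big(Q(x)+U(u)\big)\,dt,\qquad U(u)=2\int_0^u\tanh^{-1}s\,ds, \tag{1}$$

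where $x\in\mathbb R^n$ and $|u|\le1$. The input bound and the input weight are normalized to one. With $h(v)=\ln\cosh v$, the HJB equation is

$$Q+\nabla V^\top f=2h(v),\qquad v=-\tfrac12g^\top\nabla V. \tag{2}$$

For any solution of (2) and any $|u|\le1$,

$$\nabla V^\top(f+gu)+Q+U(u)=U(u)+2h(v)-2vu\ge0, \tag{3}$$

with equality at $u=\tanh v$. If $u=\tanh\hat v$, this quantity equals

$$D(\hat v,v)=2\big[h(v)-h(\hat v)-(v-\hat v)\tanh\hat v\big]\le(v-\hat v)^2. \tag{4}$$

The critic and actor are $w_c^\top\phi_c$ and $w_a^\top\phi_a$. Up to nonzero factors, the entries of $\phi_c$ are distinct monomials of degree at least two, and those of $\phi_a$ are distinct monomials of degree at least one.

**Definition 1.** A plant $(f,g,Q)$ is *exact* if:

1. $f$ and $g$ are locally Lipschitz, $|f(x)|\le b_f|x|$, and $g$ is bounded;
2. $Q$ is smooth and positive definite, with $Q\ge c|x|^2$ near the origin for some $c>0$;
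3. equation (2) holds on $\mathbb R^n$ for some $V^*=w_c^{*\top}\phi_c$ and $v^*=w_a^{*\top}\phi_a$, with $V^*$ positive definite and radially unbounded.

By (3), $\tanh v^*$ is then globally stabilizing and optimal. An exact plant satisfies the standing assumption of [6] with zero reconstruction errors. As for the polynomial NNs used there, the bounds on the activation functions are understood on compact sets.

**Definition 2.** A weight vector $W=(w_c,w_a)$ is a *solution* on an open set $O$ if $V=w_c^\top\phi_c$ and $v=w_a^\top\phi_a$ satisfy (2) on $O$. It is a *false solution* if also $w_c\ne w_c^*$.

## 3 False Convergence of the Synchronous Learning Algorithm

The algorithm of [6] maintains $\hat W=(\hat w_c,\hat w_{a1})$ and $\hat w_{a2}$. Put $\hat v=\hat w_{a2}^\top\phi_a$ and $\hat u=\tanh\hat v$. We write the applied input and the exploration signal as

$$u=\Pi\big(\hat v,d(\omega t)\big),\qquad e=u-\hat u,$$

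where $d$ is a waveform on the torus $\mathbb T^K$. For a reinforcement interval $T>0$, the regressor and the Bellman error are

$$\delta=\begin{bmatrix}\phi_c(x(t))-\phi_c(x(t-T))\\ 2\int_{t-T}^t\phi_a e\,d\tau\end{bmatrix},\qquad E=\hat W^\top\delta+\int_{t-T}^t\big(Q+U(\hat u)\big)\,d\tau .$$

The weights are held on $[0,T]$ and then follow

$$\dot{\hat W}=-\alpha_1\frac{\delta E}{1+\delta^\top\delta},\qquad
\dot{\hat w}_{a2}=-\alpha_2\Big[Y\hat w_{a2}+\big(\hat u-\tanh(\hat w_{a1}^\top\phi_a)\big)(1-\hat u^2)\phi_a\Big], \tag{5}$$

with learning rates $\alpha_1,\alpha_2>0$ and a scalar leakage $Y\ge0$. A run is *PE* if $\bar\delta=\delta/(1+\delta^\top\delta)$ satisfies $\beta_1I\le\int_{t-T}^t\bar\delta\bar\delta^\top d\tau\le\beta_2I$ for some $\beta_1,\beta_2>0$ and all $t\ge2T$.

**Assumption 1.** The exploration satisfies:

a. $\Pi$ is real analytic and odd on $\mathbb R^2$, and both of its partial derivatives are positive.

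b. $K\ge3$, $d$ is real analytic, and $d(\theta+\pi\mathbf 1)=-d(\theta)$. No directional derivative $\partial_\eta d$ with $\eta\ne0$ vanishes identically.

c. For some $c,N>0$ and all nonzero $k\in\mathbb Z^K$, $|k^\top\omega|\ge c|k|^{-N}$ and $k^\top\omega T\notin2\pi\mathbb Z$.

Part c holds for almost every $\omega$. The two simulations in [6] use $\Pi=\tanh v+d$ and $\Pi=\tanh(v+d)$, with $d$ a sum of 100 sinusoids of random frequencies. Both signals satisfy Assumption 1 almost surely.

**Theorem 1.** *Let $n=2$ and let Assumption 1 hold. Suppose $\phi_c$ contains all monomials of degrees 2 and 4, and $\phi_a$ all monomials of degrees 1 and 3. For any $\alpha_1,\alpha_2>0$ and $Y\ge0$, there are an analytic exact plant with $g=[0,1]^\top$ and a state $\xi$ such that every run starting sufficiently near $x=\xi$, $\hat W=0$, $\hat w_{a2}=0$ has these properties:*

*a. It is bounded and PE.*

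*b. For every $t$, the policy $\tanh(\hat w_{a2}(t)^\top\phi_a)$, applied without exploration, leaves the origin unstable.*

*c. If $Y=0$, then $E\to0$ and the weights converge to a false solution on $\mathbb R^2$, both exponentially. The limiting policy sends every state with $x_2\ne0$ to infinity.*

The NNs of the nonlinear simulation in [6] qualify, as do all larger polynomial NNs. The false critic in Theorem 1 is indefinite, so a user could reject it. The next theorem shows that no test on the recorded data can detect every failure.

**Theorem 2.** *Under the hypotheses of Theorem 1 on the NNs and the exploration, there are a state $\xi$ and two exact plants, with the same $Q$ and $g=[0,1]^\top$, for which the following holds. Fix $\alpha_1,\alpha_2>0$ and let $Y\ge0$ be sufficiently small. Every run starting sufficiently near $\xi$ and the ideal weights of the first plant has these properties:*

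*a. It is identical on the two plants, bounded and PE.*

*b. Its weights converge exponentially to within $O(Y)$ of the ideal weights of the first plant.*

*c. At every time its actor, applied without exploration, leaves the origin of the second plant unstable.*

In these theorems the plant is chosen after the signal and is slow relative to it. We now fix the plant and replace $\omega$ by $\nu\omega$ with $\nu$ large. When $Y=0$, a solution $W$ is a rest point of (5) while $x\in O$, and the state then obeys

$$\dot x=f(x)+g(x)\,\Pi\big(v(x),d(\nu\omega t)\big). \tag{6}$$

Let $\langle\cdot\rangle$ denote the mean over $\mathbb T^K$, and put $\bar u(v)=\langle\Pi(v,d)\rangle$, an odd function. Consider the condition

$$v\,\bar u(v)\ge\ln\cosh v\qquad\text{for all }v\in\mathbb R. \tag{7}$$

**Theorem 3.** *Let Assumption 1 hold.*

*a. Suppose (7) holds. Take an exact plant of any order, a false solution on an open set $O$ where $f$ and $g$ are $C^1$, and a compact set $\Omega\subset O$. For all large $\nu$, the initial states whose trajectories under (6) stay in $\Omega$ form a set of measure zero.*

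*b. Suppose (7) fails. Let $n=1$, with $x^2$ in $\phi_c$ and $x$ in $\phi_a$. There is an analytic exact plant, globally asymptotically stable in open loop, with a false solution for which the conclusion of part a fails. For all large $\nu$ outside a countable set, any $\alpha_1,\alpha_2>0$ and $Y=0$, a nonempty open set of initial conditions gives bounded PE runs that converge exponentially to this solution. Its policy sends every nonzero state to infinity.*

## 4 Proof of Theorems 1–3

By Assumption 1c, every analytic function of mean zero on $\mathbb T^K$ is the derivative along $\omega$ of a unique analytic function of mean zero. We call the latter its *primitive*. We abbreviate uniformly exponentially stable as UES, and take $\nu=1$ until Section 4.4.

A *stable torus* of a weight vector $W$ is an analytic map $X:\mathbb T^K\to O$ such that $X(\omega t)$ solves (6) and has a UES variational equation.

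### 4.1 Three lemmas

The first lemma is a form of the classical averaging theorem [16, Ch. V].

**Lemma 1.** *Let $G(y,\theta,\mu)$ be analytic near $\{y^0\}\times\mathbb T^K\times\{0\}$. Suppose $\bar G(y)=\langle G(y,\cdot,0)\rangle$ vanishes at $y^0$ with Hurwitz Jacobian $A$. For small $\mu>0$, the system $\dot y=\mu G(y,\omega t,\mu)$ has a solution $y_\mu(\omega t)$ with a UES variational equation. The map $y_\mu$ is analytic and tends uniformly to $y^0$ as $\mu\to0$.*

*Proof.* Substitute $y=y^0+z+\mu H(z,\theta)$, where $H$ is the primitive of $G(y^0+z,\cdot,0)-\bar G(y^0+z)$. This gives $\dot z=\mu(Az+r)$ with $|r|\le C(|z|^2+\mu)$ and $|\partial_zr|\le C(|z|+\mu)$. The bounds also hold for small complex $z$ and for $\theta$ in a fixed complex strip. Hence

$$z(\cdot)\mapsto\mu\int_0^\infty e^{\mu A\tau}\,r\big(z(\theta-\omega\tau),\theta-\omega\tau,\mu\big)\,d\tau$$

is a contraction on a ball of radius $O(\mu)$ of bounded analytic functions on the strip. Its fixed point gives the solution. The variational matrix in the coordinate $z$ is $\mu(A+O(\mu))$, which is UES. ∎

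**Lemma 2.** *Let $n\le2$, let $g$ be the last unit vector, and let $f$ be analytic on a connected open set $O$. Let $X$ be a stable torus, with $\partial_2f_1(X)\not\equiv0$ if $n=2$. Suppose $F=f+g\tanh v$ has no nonconstant polynomial first integral on $O$. Then $\delta$ and $\phi_a$ are PE over windows of length $T$ along $X(\omega t)$.*

*Proof.* A prime denotes differentiation along $\omega$. On the torus, $X'=F(X)+ge$ with $e=\Pi(v(X),d)-\tanh v(X)$.

First, $\partial_\eta X_1\not\equiv0$ for every $\eta\ne0$. Suppose otherwise. If $n=2$, the first state equation gives $\partial_2f_1(X)\,\partial_\eta X_2\equiv0$, so $\partial_\eta X\equiv0$ by analyticity. For either value of $n$, the last state equation then gives $\partial_\eta d\equiv0$, contrary to Assumption 1b.

Next we use the usual observability rank argument [17]. Suppose the differentials of $X_1,X_1',X_1''$ are dependent everywhere. Then, for some $j\le2$ and on some open set, those of $X_1,\dots,X_1^{(j-1)}$ are independent and span that of $X_1^{(j)}$. Repeated differentiation shows that they span the differentials of all $X_1^{(i)}$. Since $K\ge3$, some $\eta\ne0$ annihilates all of these at a point $\theta_0$. The analytic function $t\mapsto\partial_\eta X_1(\theta_0+\omega t)$ then vanishes. The orbit is dense, so $\partial_\eta X_1\equiv0$, a contradiction.

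The functions $X_1,\dots,X_1^{(n)}$ depend smoothly on $(X,e)$. Thus $(X,e)$ has rank $n+1$ somewhere, and its image has interior.

Now take $c=(c_1,c_2)$ and put $P=c_1^\top\phi_c$, $B=c_2^\top\phi_a$. At phase $\theta$,

$$c^\top\delta=\int_{-T}^0\psi(\theta+\omega\tau)\,d\tau,\qquad \psi=\nabla P(X)^\top F(X)+\big(\partial_nP(X)+2B(X)\big)e .$$

If $c^\top\delta$ vanishes on an orbit segment, it vanishes on the torus by analyticity and density. By Assumption 1c, the integral multiplies every Fourier coefficient of $\psi$ by a nonzero number. Hence $\psi\equiv0$. Since the image of $(X,e)$ has interior, $\nabla P^\top F\equiv0$ and $\partial_nP+2B\equiv0$. Therefore $P=B=0$ and $c=0$.

The Gram matrix over a window is thus positive definite at every phase, and uniformly so by compactness. The same reasoning applies to $\phi_a$, because the image of $X$ has interior. ∎

For $n=2$ we use the following test for first integrals. Suppose $F_2=0$ and $F_1\not\equiv0$ on an interval of the axis $x_2=0$. Let $P=\sum_kP_k(x_1)x_2^k$ be a nonconstant polynomial first integral. Terms of order zero in $x_2$ show that $P_0$ is constant. For the least $k\ge1$ with $P_k\ne0$, terms of order $k$ give

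$$\frac{\partial_2F_2(x_1,0)}{F_1(x_1,0)}=-\frac{P_k'(x_1)}{kP_k(x_1)}. \tag{8}$$

No such $P$ exists if the left side is a rational function that is unbounded at infinity.

**Lemma 3.** *Let $g$ be constant, $f$ analytic on $O$, and $X$ a stable torus of $W$ along which $\delta$ and $\phi_a$ are PE over windows of length $T$. Fix $\alpha_1,\alpha_2>0$ and a compact neighborhood $\mathcal N\subset O$ of the torus. There are $\rho_0,C,c>0$, independent of $Y$, with the following property.*

*Run the algorithm on a plant $(f^\circ,g,Q^\circ)$ that has a solution $W^\circ$ on $O$. Put $z=(\hat W-W^\circ,\hat w_{a2}-w_a^\circ)$ and $\tilde x=x-X(\omega t)$. If*

$$\rho:=\sup_{\mathcal N}|f^\circ-f|+|W^\circ-W|+|\tilde x(0)|+|z(0)|+Y|w_a^\circ|\le\rho_0,$$

*then $x$ stays in $\mathcal N$, the run is PE, and*

$$|z(t)|\le C\big(e^{-ct}|z(0)|+Y|w_a^\circ|\big). \tag{9}$$

*Proof.* Differentiating $w_c^{\circ\top}\phi_c$ along the run and using (3) gives

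$$E=(\hat W-W^\circ)^\top\delta+\int_{t-T}^tD\big(\hat v,w_a^{\circ\top}\phi_a\big)\,d\tau. \tag{10}$$

By (4), the integral is of second order in $z$. Let $|\cdot|_t$ be the supremum over $[t-T,t]\cap[0,\infty)$. As long as $|z|_t+|\tilde x|_t+\rho\le\kappa$ for a small $\kappa$, we have

$$\begin{aligned}
\dot z&=\Lambda(t)z+r_1,& |r_1|&\le C_0\big(\kappa|z|_t+Y|w_a^\circ|\big)&&(t\ge T),\\
\dot{\tilde x}&=A(t)\tilde x+r_2,& |r_2|&\le C_0\big(\kappa|\tilde x|+|z|+\rho\big)&&(t\ge0).
\end{aligned}$$

Here $A(t)$ is the variational matrix of the torus. The matrix $\Lambda(t)$ is block triangular with a bounded off-diagonal block. Its diagonal blocks, evaluated on the torus, are

$$-\alpha_1\frac{\delta\delta^\top}{1+\delta^\top\delta}\qquad\text{and}\qquad-\alpha_2\big(YI+\operatorname{sech}^4(v)\,\phi_a\phi_a^\top\big).$$

For a bounded PE vector $\varphi$, the system $\dot z=-\varphi\varphi^\top z$ is UES [18]. Hence the transition matrices of $\Lambda$ and $A$ are bounded by $C_1e^{-2c(t-\tau)}$, uniformly in $Y\ge0$.

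Let $\Gamma$ be the supremum so far of $|z(t)|/(e^{-ct}|z(0)|+Y|w_a^\circ|)$. If the denominator vanishes, then $z\equiv0$. Otherwise variation of constants gives $\Gamma\le C_2(1+\kappa\Gamma)$, which proves (9) for $\kappa\le1/(2C_2)$. In the same way, the second equation gives $|\tilde x|\le C\rho$ for small $\kappa$. For small $\rho_0$ the threshold $\kappa$ is therefore never reached. The regressor differs from that on the torus by $O(\rho)$, so the run is PE. ∎

### 4.2 Proof of Theorem 1

For $0\le\epsilon<1$, define the analytic functions

$$q_\epsilon(p)=\frac{h(p)-h(\epsilon p)}{(1+\epsilon)p},\qquad \ell_\epsilon(p)=\frac{2\big(\epsilon h(p)+h(\epsilon p)\big)}{1+\epsilon}.$$

They satisfy $|q_\epsilon(p)|\le\min\{1,|p|\}$ and

$$\ell_\epsilon+2pq_\epsilon=2h(p),\qquad \ell_\epsilon-2\epsilon pq_\epsilon=2h(\epsilon p). \tag{11}$$

We will choose $M$ large, then $\mu\in(0,1)$ small, and finally $\epsilon>0$ small. Put

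$$m=1+x_1^2,\qquad \sigma(x_2)=\tanh^2x_2,\qquad p=\mu mx_2,\qquad Z=\mu mx_2^2 .$$

The plant is

$$f_1=\mu M(\sigma-x_1),\qquad f_2=q_\epsilon(p)-\frac{x_1x_2}{m}f_1,\qquad Q=\ell_\epsilon(p)+\epsilon\mu^2x_1(x_1-\sigma).$$

Direct differentiation gives $\nabla Z^\top f=2pq_\epsilon(p)$. By (11), both of the following pairs solve (2) on $\mathbb R^2$:

$$V^*=\frac{\epsilon\mu}{2M}x_1^2+Z,\quad v^*=-p;\qquad\qquad V^\circ=\frac{\epsilon\mu}{2M}x_1^2-\epsilon Z,\quad v^\circ=\epsilon p .$$

Since $h(p)\ge\frac12\tanh^2p\ge\frac12\mu^2\sigma$ and $\sigma^2\le\sigma$,

$$Q\ge\epsilon\mu^2\big(\tfrac12\sigma+x_1^2-x_1\sigma\big)\ge\epsilon\mu^2\big(\tfrac13x_1^2+\tfrac18\sigma\big).$$

Also $|x_1f_1/m|\le2\mu M$, so $|f(x)|\le b_f|x|$. The plant is therefore exact for $\epsilon>0$, and $(V^\circ,v^\circ)$ is false.

Now set $\epsilon=0$ and $W=0$. Let $S$ be the primitive of $\Pi(0,d)$. It is not identically zero, and it changes sign under $\theta\mapsto\theta+\pi\mathbf 1$. With $x=(y_1,y_2+S)$, system (6) becomes $\dot y=\mu G$, where at $\mu=0$

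$$G_1=M(\sigma(x_2)-x_1),\qquad G_2=\tfrac12mx_2-\frac{x_1x_2}{m}G_1 .$$

Put $s=\langle\sigma(S)\rangle>0$. By symmetry, $\bar G$ vanishes at $(s,0)$ and has a diagonal Jacobian there, with entries

$$-M\qquad\text{and}\qquad\frac{1+s^2}{2}-\frac{Ms}{1+s^2}\big\langle S\sigma'(S)\big\rangle .$$

As $\langle S\sigma'(S)\rangle>0$, both are negative for large $M$. For small $\mu$, Lemma 1 gives a stable torus close to $(s,S)$, on which $\partial_2f_1\not\equiv0$. The left side of (8) is $-m/(2Mx_1)-x_1/m$, so Lemma 2 applies.

Apply Lemma 3 to this torus and to the plant with $\epsilon>0$. The change of drift, the false weights $W^\circ$ and $Y|w_a^\circ|$ are all $O(\epsilon)$. Part a follows with $\xi=X(0)$.

By (9), the actor weights stay as small as we please. Without exploration, the linearization at the origin has the eigenvalue $\mu(1-\epsilon)/2+\partial_2\hat v(0)>0$. This proves part b.

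For $Y=0$, convergence follows from (9) and (10). Under the limiting policy, $\dot Z\ge2p\tanh(\epsilon p)$ and $p^2\ge\mu Z$. Hence $Z\to\infty$ whenever $x_2(0)\ne0$, which proves part c. ∎

### 4.3 Proof of Theorem 2

Keep $S$, and now put $s=\langle S^2\rangle$ and $\zeta(x_1)=3-5x_1^2$. For $L$ large and then $\mu$ small, define

$$V_1=\mu\Big(x_1^2+x_2^2+Lx_1^4+\frac9Lx_2^4\Big),\qquad V_2=V_1+\mu\zeta x_2^2,\qquad v_i=-\tfrac12\partial_2V_i .$$

Both quartic parts are positive definite, since $25<36$. Hence $V_i\ge\mu|x|^2$ and $x^\top\nabla V_i\ge2\mu|x|^2$. On the half-plane $x_1>0.8$, where $\zeta\ne0$, set

$$f_1=\frac{\mu(x_2^2-sx_1)}{8L},\qquad f_2=-\frac{\zeta'}{2\zeta}x_2f_1-\int_0^1\tanh\big((1-\tau)v_1+\tau v_2\big)\,d\tau,$$

and $Q_0=2h(v_1)-\nabla V_1^\top f$. Since $v_2-v_1=-\mu\zeta x_2$, we have $\nabla(V_2-V_1)^\top f=2h(v_2)-2h(v_1)$. Thus both pairs $(V_i,v_i)$ solve (2) with drift $f$ and cost $Q_0$.

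The quotients $f/\mu$ and $Q_0/\mu^2$ are analytic at $\mu=0$. Consider their limits on the segment $\Sigma=\{1\}\times[-\max|S|,\max|S|]$. There $v_1+v_2=-36\mu x_2^3/L$, so $f_2/\mu$ and $\partial_2f_2/\mu$ are $O(1/L)$. It follows that

$$Q_0/\mu^2\to\tfrac12(x_2^2+s)+O(1/L).$$

Substitute $x=(y_1,y_2+S)$ in (6) with $v=v_1$. The averaged field vanishes at $(1,0)$. By symmetry its Jacobian is diagonal, with entries $-s/(8L)$ and $-\bar u'(0)+O(1/L)$.

Fix $L$ so large that this Jacobian is Hurwitz and the limit of $Q_0/\mu^2$ is positive on $\Sigma$. For small $\mu$, $Q_0$ is positive on a fixed open rectangle around $\Sigma$ inside the half-plane. Lemma 1 gives a stable torus in a smaller rectangle $O$, and $\partial_2f_1\not\equiv0$ on it. The left side of (8) is $-\zeta'/(2\zeta)-4L\zeta/(sx_1)$, so Lemma 2 applies.

Take a smooth cutoff $0\le\chi\le1$, equal to one on $O$ and supported in the larger rectangle. Define

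$$Q=\chi Q_0+(1-\chi)\mu^2|x|^2,\qquad f^{(i)}=\chi f-(1-\chi)\Big(g\,\frac{h(v_i)}{v_i}+\frac{\mu^2|x|^2x}{x^\top\nabla V_i}\Big),$$

with $f^{(i)}(0)=0$. Equation (2) is affine in $(f,Q)$, so $(V_i,v_i)$ solves it globally for $f^{(i)}$. The last fraction is bounded by $\mu|x|/2$ and has a bounded derivative near the origin. Both plants are therefore exact. They coincide on $O$, and Lemma 3 gives parts a and b.

For the second plant, the axis $x_1=0$ is invariant under every policy. Under $\tanh v_1$, the motion on this axis is

$$\dot x_2=\mu\big(2-\tfrac18-1\big)x_2+O(x_2^3).$$

The linear coefficient remains positive for nearby actor weights, which proves part c. ∎

### 4.4 Proof of Theorem 3

*Part a.* Put $\bar F=f+g\bar u(v)$. By (2) and (7),

$$\nabla V^\top\bar F=2h(v)-Q-2v\bar u(v)\le-Q. \tag{12}$$

Let $H(v,\cdot)$ be the primitive of $\Pi(v,d)-\bar u(v)$. Along (6) in $\Omega$, the bounded function $\mathcal L=V+2vH(v,\nu\omega t)/\nu$ satisfies $\dot{\mathcal L}\le-Q+C/\nu$. If $0\notin\Omega$, no trajectory stays in $\Omega$ for large $\nu$. Assume therefore that $0\in\Omega$.

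Fix a closed ball $\mathcal B\subset O$ of radius $r$ about the origin. We claim that, for large $\nu$, every trajectory staying in $\Omega$ eventually stays in $\mathcal B$. Speeds in $\Omega$ are bounded independently of $\nu$, so crossing the shell $r/2\le|x|\le r$ requires $\int Q\,dt\ge c_r>0$. Choose a concentric ball $\mathcal B'$ of radius below $r/2$ on which $|V|<c_r/8$.

For large $\nu$, we have $\dot{\mathcal L}\le-Q/2$ outside $\mathcal B'$ and $|\mathcal L|<c_r/4$ on it. The trajectory thus visits $\mathcal B'$ at arbitrarily late times. Leaving $\mathcal B$ between consecutive visits would lower $\mathcal L$ by at least $c_r/2$, which is impossible. This proves the claim.

Let $P=\frac12\nabla^2V(0)$, and let $A(\theta)$ be the Jacobian of (6) at the origin, with mean $\bar A$. The quadratic terms of (12) give $P\bar A+\bar A^\top P\le-cI$, so $P$ is nonsingular.

Suppose $P>0$. Then $\tanh v$ is locally asymptotically stabilizing with cost $V$. Applying (3) to each of $V,V^*$ along the other's closed loop gives $V=V^*$ near the origin. This contradicts $w_c\ne w_c^*$. Hence $P$ has an eigenvector $\eta$ with a negative eigenvalue.

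Let $N(\theta)$ be the primitive of $P(A-\bar A)+(A-\bar A)^\top P$, and put $P_\nu=P-N(\nu\omega t)/\nu$. Take $r$ small and $\nu$ large. The difference $\Delta$ of two trajectories in $\mathcal B$ then satisfies

$$\frac{d}{dt}\Delta^\top P_\nu\Delta\le-\frac c2|\Delta|^2 .$$

If $\Delta$ is ever a nonzero multiple of $\eta$, this quadratic form is negative. It then keeps $|\Delta|$ away from zero and so tends to $-\infty$. Both trajectories cannot remain in $\mathcal B$.

For each integer $k\ge0$, the states at time $k$ whose future lies in $\mathcal B$ therefore form a closed set meeting every line parallel to $\eta$ at most once. This set is null by Fubini's theorem. Its preimage under the flow is also null. Taking the union over $k$ proves part a.

*Part b.* Take $f=-q_\epsilon(x)$, $g=1$ and $Q=\ell_\epsilon(x)$, with $0<\epsilon<1$. By (11), the plant is exact with $V^*=\epsilon x^2$, and $(V,v)=(-x^2,x)$ is a false solution. For $x>0$ we have $0<q_\epsilon(x)<h(x)/x<\tanh x$. The open loop is thus globally asymptotically stable, while the false policy sends every nonzero state to infinity.

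Since (7) fails, $\bar u(v_0)<h(v_0)/v_0$ for some $v_0>0$. For small $\epsilon$, the averaged field $\bar F_\epsilon=\bar u-q_\epsilon$ is negative at $v_0$ and positive at $-v_0$.

For $x\ne0$ we have $\partial_\epsilon\bar F_\epsilon(x)\ne0$, so by Sard's theorem all nonzero roots are simple for almost every $\epsilon$. The slope at zero is $\bar u'(0)-(1-\epsilon)/2$, which vanishes for at most one $\epsilon$. We can therefore fix $\epsilon$ such that $\bar F_\epsilon$ has a root in $(-v_0,v_0)$ with negative slope.

In the time variable $\nu t$, Lemma 1 gives a stable torus near this root for all large $\nu$. An interval of initial states thus stays in $[-v_0,v_0]$. Outside a countable set of $\nu$, the vector $\nu\omega$ satisfies Assumption 1c. A nonzero analytic scalar field has no nonconstant first integral, so Lemmas 2 and 3 complete the proof. ∎

## 5 Examples

Additive exploration $\tanh v+d$ always satisfies (7), but it violates the input bound. We evaluate (7) for laws that respect the bound, with Assumption 1 in force.

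### 5.1 Case 1: Exploration inside the saturation

**Corollary 1.** *Let $\Pi=\tanh(v+d)$ and $a=\ln(1+\sqrt2)$. Condition (7) holds if $\langle d^2\rangle\le a^2$ and fails if $\langle\tanh^2d\rangle>1/2$. No constant larger than $a$ works for all waveforms.*

*Proof.* Condition (7) requires $\bar u'(0)=1-\langle\tanh^2d\rangle\ge1/2$. Since $\tanh^2a=1/2$, the waveform $d=a'\tanh(k\sum_j\sin\theta_j)$ violates this for any $a'>a$ and large $k$.

For sufficiency, let $v>0$ and $b=\operatorname{sech}v$. The symmetry of $d$ gives

$$\bar u(v)=\big(1-\langle\psi(|d|)^2\rangle\big)\tanh v,\qquad \psi(x)=\frac{b\sinh x}{\sqrt{1+b^2\sinh^2x}} .$$

Here $\psi'^2=(b^2+y)/(1+y)^3$ with $y=b^2\sinh^2x$. There are three ranges of $v$.

If $b^2\ge1/3$, then $\psi$ is concave on $[0,\infty)$. So $\psi\psi'/x$ decreases, and $\psi^2$ is increasing and concave in $x^2$. Jensen's inequality and $\sinh a=1$ give

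$$\bar u(v)\ge\frac{\tanh v}{1+b^2}\ge\frac{\tanh v}{1+b}=\tanh\frac v2\ge\frac{h(v)}v .$$

The last step uses the concavity of $\tanh$ on $[0,v]$.

If $b^2<1/3$ and $v\le2.4$, then $\psi'^2\le1/3$, so $\bar u(v)\ge(1-a^2/3)\tanh v\ge0.74\tanh v$. The function $0.74v\tanh v-h(v)$ has derivative $(0.74v-0.13\sinh2v)\operatorname{sech}^2v$, so it first increases and then decreases. It vanishes at $0$ and exceeds $0.03$ at $2.4$. It is therefore nonnegative on this range.

If $v\ge2.4$, let $\Xi$ be independent of $d$, with distribution function $(1+\tanh x)/2$ and hence variance $\pi^2/12$. Chebyshev's inequality gives $1-\bar u(v)=\Pr(|\Xi+d|>v)\le1.6/v^2$. Thus $v\bar u(v)\ge v-2/3>v-0.68>h(v)$. ∎

After normalization, the nonlinear simulation in [6] has $\langle d^2\rangle^{1/2}=\sqrt{50}/15\approx0.47$, so it satisfies (7). Theorems 1 and 2 still apply to it at its fixed frequencies.

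### 5.2 Case 2: General bounded exploration

One may instead reserve a fraction $\kappa\in(0,1)$ of the actuator range and apply $(1-\kappa)\tanh v+d$ with $|d|\le\kappa$. This violates (7) for every $\kappa$, because $h(v)/v\to1$ as $v\to\infty$. The next result gives the largest input variance compatible with (7).

**Corollary 2.** *If $|\Pi(v,d(\theta))|\le1$ for all $v,\theta$ and (7) holds, then for $v\ne0$*

$$\big\langle(\Pi(v,d)-\bar u(v))^2\big\rangle\le1-\Big(\frac{\ln\cosh v}{v}\Big)^2\le\frac{2\ln2}{|v|}.$$

*For every waveform $d$, laws satisfying these conditions approach the first bound uniformly in $v$.*

*Proof.* The bounds follow from $\langle\Pi^2\rangle\le1$ and $|\bar u(v)|\ge h(v)/|v|\ge1-\ln2/|v|$.

For sharpness, take $\Pi_k=\tanh(b_k(v)+kd)$, where $b_k(v)$ is determined by $\langle\Pi_k\rangle=h(v)/v$. By the implicit function theorem, $b_k$ is analytic and odd with positive derivative. The distribution of the nonconstant analytic function $d$ has no atoms, so $\sup_b\langle\operatorname{sech}^2(b+kd)\rangle\to0$ as $k\to\infty$. Hence $\langle\Pi_k^2\rangle\to1$ uniformly. ∎

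The law $\tanh(v+d)$ has variance $O(e^{-4|v|})$ in deep saturation. Under (7), this can be raised to order $1/|v|$ and no further.

## 6 Conclusion

For the single-input plants, polynomial NNs and exploration signals considered here, exact NNs and PE do not turn the UUB conclusion of [6] into a guarantee of stabilization. The exploration can hold a false HJB solution in place, and the recorded data need not reveal it. Condition (7) decides when fast exploration excludes this effect on smooth exact plants, and it yields sharp limits on the exploration level and variance. It concerns weights that solve the HJB equation on an open set. We have not shown that it makes the tuning laws converge globally.
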